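# The Price of an Unknown Discount Factor in the Homogeneous Selective Labels Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Under selective labels, an outcome is seen only when an individual is accepted. For a homogeneous population, the policy that maximizes discounted reward may stop accepting forever, whereas a stationary policy that maximizes average reward never stops. This paper determines how close a single policy can come to being optimal for all discount factors $\gamma$ near one. With $H=1/(1-\gamma)$, every policy falls short of the optimal value by at least $A\log H\,(\log\log H-\gamma_E-o(1))$ along a sequence $H\to\infty$. Here $A$ is explicit and $\gamma_E$ is Euler's constant. Both terms are attained by giving individual $i$ the decision that is optimal for discount factor about $1-1/(i\log i)$. To leading order, Thompson sampling pays $3/2$ times this price. The more familiar schedule $1-1/i$ doubles the Bayes regret.

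## 1 Introduction

A lender learns whether a borrower repays only by making the loan. Such *selective labels* [1, 2] force a decision-maker to pay for information by accepting individuals who appear likely to fail. How much to pay depends on how long the information will be used.

Wei [3] studied this trade-off for a homogeneous population with a beta prior on its success probability. For each discount factor, the optimal policy accepts until the belief enters a stopping set and rejects thereafter. For average reward, an optimal stationary policy must accept with positive probability in every state. Wei observed that the second result gives little guidance on which policy to use, and left the comparison of candidates open.

The present paper asks how far the first result survives when the discount factor is not given. Let $V_H^\Pi$ be the value of policy $\Pi$ at discount factor $1-1/H$, and let $V_H^*$ be the optimal value. Let $c$ be the cost of acceptance, $f$ the prior density, and $A=c(1-c)f(c)$. The main result, proved in Section 3.2, is

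$$
\min_\Pi\ \limsup_{H\to\infty}\left[\frac{V_H^*-V_H^\Pi}{A\log H}-\log\log H\right]=-\gamma_E=-0.577\ldots \tag{1}
$$

The minimum is over all randomized, history-dependent policies. It is attained by a deterministic policy assembled from the threshold policies of [3].

Section 3.1 prepares for this by finding $V_H^*$ to within $o(\log H)$. Section 3.3 uses (1) to rank policies that the average reward criterion cannot distinguish.

**Other related work.** The problem is a one-armed Bernoulli bandit, and Wei [4] extends its known-discount solution to finite feature domains. Lai [5] found the leading $\log^2$ term of the optimal Bayes regret for finite-horizon bandits. Chang and Lai [6] treated discounting and expanded the stopping boundary in the Brownian case. The level $b$ in Appendix A.2 corresponds to their boundary. Kaufmann [7] compares policies numerically with Lai's bound, and Atsidakou et al. [8] give finite-time bounds that match its order. The price in (1) is of smaller order than $\log^2H$, so these regret bounds do not detect it.

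For unknown horizons, Gutin and Farias [9] proposed Gittins indices with an increasing discount factor, and the policy used here follows that idea. The quantity $i\log i$ appears in the confidence level of Lattimore's anytime algorithm [10], whose frequentist bounds leave $\log\log$ terms open. Sellke and Valiant [11] show that Thompson sampling [12] makes at most twice the optimal expected number of mistakes, at every discount factor. That guarantee is multiplicative and does not weight mistakes by their cost. No earlier work known to us determines even the order of the price in (1).

The proofs borrow the use of Wald's identity to convert evidence into sample size, as in Lai and Robbins [13], and the mixture stopping rules of Robbins [14]. The correction $1/2$ in Lemma 3 is of the kind found by Pollak and Siegmund [15].

## 2 Problem formulation

Fix $c\in(0,1)$ and a prior $p\sim B(s_0,n_0-s_0)$ with $0<s_0<n_0$ and density $f$. Individuals $i=0,1,\dots$ have outcomes $y_i$ that are independent Bernoulli$(p)$ given $p$. Decision $t_i\in\{0,1\}$ earns $t_i(y_i-c)$, and $y_i$ is observed only if $t_i=1$. A policy may use the index $i$, all past observations, and an independent random seed.

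Let $N_i=\sum_{j<i}t_j$ be the number of labels seen before individual $i$. The belief state $(n_i,\hat p_i)$ consists of $n_i=n_0+N_i$ and the posterior mean.

Write $\gamma=1-1/H$ and $u=\log H$. The value of a policy is $V_H^\Pi=\mathbb E\sum_i\gamma^it_i(p-c)$, and its Bayes regret is

$$
R_H^\Pi=H\,\mathbb E(p-c)^+-V_H^\Pi .
$$

The minimal regret is $R_H^*$, so $V_H^*-V_H^\Pi=R_H^\Pi-R_H^*$. By [3, Theorem 1], the minimum is attained by the policy $\Pi_H^*$ that accepts exactly in the belief states with positive optimal value. Since rejection freezes the state, $\Pi^*_H$ accepts the first $\tau_H\le\infty$ individuals and no others.

Regret comes from wrong acceptances and wrong rejections. Define

$$
X_i=\mathbb E[(c-p)^+N_i],\qquad z_i=\mathbb E[(p-c)^+(1-t_i)].
$$

Thus $X_i$ is a cumulative loss, while $z_i$ concerns individual $i$ alone. Let $T\ge1$ be an independent geometric variable with $\Pr(T>i)=\gamma^i$. Then

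$$
R_H^\Pi=\bar X(u)+\bar Z(u),\qquad \bar X(u)=\mathbb EX_T,\qquad \bar Z(u)=\sum_i\gamma^iz_i .
$$

Since $d\gamma/du=1/H$, for a fixed policy we have

$$
\bar Z'(u)=\sum_j j\Pr(T=j)\,z_j. \tag{2}
$$

For $I=[H/u^2,Hu]$, the geometric law satisfies

$$
\Pr(T\notin I)=O(u^{-2}),\qquad \mathbb E[\log(T/H);\,T\in I]\to\int_0^\infty e^{-x}\log x\,dx=-\gamma_E. \tag{3}
$$

Let $\sigma^2=c(1-c)$, so that $A=\sigma^2f(c)$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Put

$$
J=\lim_{\delta\downarrow0}\left[\int_0^{c-\delta}\frac{(c-p)f(p)}{\mathrm{kl}(p,c)}\,dp-A\log\delta^{-2}\right],\qquad B=J+A\big(2-\log(8\sqrt\pi\,\sigma^2)\big).
$$

The limit exists because the integrand is $2A/(c-p)+O(1)$ near $c$. Finally, define

$$
\Psi(H)=\tfrac12Au^2-\tfrac32Au\log u+Bu .
$$

Whenever $|\log(h/H)|=O(\log u)$,

$$
\Psi(h)=\Psi(H)+Au\log(h/H)+O(\log^2u). \tag{4}
$$

## 3 The price of an unknown discount factor

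### 3.1 Known discount factor

The basic estimate says that a low current rate of wrong rejections must have been paid for by earlier wrong acceptances. Here and below, $v=\log h$.

**Proposition 1.** *As $h\to\infty$, uniformly over policies and integers $i\ge m\ge h/v^6$,*

$$
X_i+\frac hm\sum_{j=i-m}^{i-1}z_j\ \ge\ \Psi(h)-o(v).
$$

The proof, in Appendix A.3, bounds a stopping problem for each $p<c$ and then integrates over $p$. The estimate is tight, which gives the optimal regret.

**Proposition 2.** $R_H^*=\Psi(H)+o(u)$.

For the lower bound, take $h=H$ and $m=\lceil H/u^3\rceil$ in Proposition 1. Multiply by $\Pr(T=i)$ and sum over $i\ge m$. The coefficient of $z_j$ is at most $H\max_{i>j}\Pr(T=i)=\gamma^j$, and the weights sum to $1-O(u^{-3})$. Hence $R_H^\Pi\ge\Psi(H)-o(u)$, uniformly in $\Pi$. Appendix A.4 gives a matching stopping rule.

The two propositions also determine how the optimal policy divides its regret.

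**Proposition 3.** *Under $\Pi_h^*$, uniformly over integers $h/v^2\le i\le h$,*

$$
X_i=\Psi(h)-Av+o(v),\qquad hz_i=Av+o(v).
$$

*Proof.* Under this policy, $z_j=\mathbb E[(p-c)^+;\tau_h\le j]$ is non-decreasing in $j$. With $m=\lceil h/v^2\rceil$ and $\gamma=1-1/h$, it follows that

$$
R_h^*\ge\gamma^m(X_m+hz_m)+\gamma^i\big[(X_i-X_m)+h(z_i-z_m)\big]. \tag{5}
$$

Since $\gamma^m=1-O(v^{-2})$, Proposition 2 gives $X_m+hz_m\le\Psi(h)+o(v)$. For fixed $\theta>0$, Proposition 1 at $\theta h$ and (4) give

$$
X_m+\theta hz_m\ge\Psi(h)+Av\log\theta-o(v).
$$

Therefore $(\theta-1)hz_m\ge Av\log\theta-o(v)$. Letting $\theta\to1$ from each side yields $hz_m=Av+o(v)$, and $\theta=1$ then determines $X_m$. Both differences in the bracket in (5) are non-negative and $\gamma^i\ge1/4$, so both are $o(v)$. ∎

### 3.2 Unknown discount factor

Averaging Proposition 1 with $h$ proportional to $i$ produces the derivative (2).

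**Lemma 1.** *Uniformly over policies and $1\le\beta\le u$,*

$$
\bar X(u)+\beta\bar Z'(u)\ge\Psi(H)+Au(\log\beta-\gamma_E)-o(u).
$$

*Proof.* Let $m=\lceil H/u^3\rceil$. For each integer $i\in I$, apply Proposition 1 with $h=\beta(i-m)$. This is allowed because $h\le Hu^2$ and $\log h=u+O(\log u)$. Multiply by $\Pr(T=i)$ and sum.

Each $z_j$ occurs for at most $m$ indices $i$, all with $j<i\le j+m$. For these, $h\le\beta j$ and $\Pr(T=i)\le\Pr(T=j)$. By (2), the summed left-hand side is at most $\bar X+\beta\bar Z'$. On the right-hand side, $\log(h/H)=\log\beta+\log(i/H)+O(1/u)$, and (3) and (4) finish the proof. ∎

A policy that beats (1) must therefore let its rejection loss grow quickly with $u$. It cannot do so indefinitely.

**Theorem 4.** *For every policy $\Pi$ and every $\epsilon>0$, there are arbitrarily large $H$ with*

$$
V_H^*-V_H^\Pi>A\log H\,(\log\log H-\gamma_E-\epsilon).
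$$

*Proof.* Otherwise Proposition 2 gives, for all large $u$,

$$
\bar X+\bar Z\le\Psi(H)+Au(\log u-\gamma_E-\epsilon)+o(u). \tag{6}
$$

Subtract this from Lemma 1 with $\beta=\theta u$, where $\theta\in\{1,\frac14\}$. For all large $u$,

$$
\theta u\bar Z'-\bar Z\ge Au(\log\theta+\epsilon/2).
$$

The case $\theta=1$ says that $(\bar Z/u)'\ge A\epsilon/(2u)$, so $\bar Z/u\to\infty$. The case $\theta=\frac14$ then gives $u\bar Z'\ge4\bar Z-O(u)\ge3\bar Z$ for all large $u$. Thus $\bar Z$ grows at least as fast as $u^3$. But (6) implies $\bar Z=O(u^2)$, a contradiction. ∎

To attain the bound, take a non-decreasing schedule $h_i\ge i+2$ and decide by

$$
t_i=\Pi^*_{h_i}(n_i,\hat p_i). \tag{7}
$$

The stopping set of $\Pi_h^*$ shrinks as $h$ increases. This fact is classical (see Kelly [16]) and has a short proof. For $\gamma<\gamma'$, switch a policy to permanent rejection at an independent time with survival probabilities $(\gamma/\gamma')^i$. The switched policy has value at $\gamma'$ equal to that of the original at $\gamma$. The optimal value of every state is therefore non-decreasing in $\gamma$.

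Couple all policies so that their $k$th acceptance yields the same label. Then $\tau_h$ is non-decreasing in $h$. Policy (7) rejects when $N_i=\tau_{h_i}$, so by induction

$$
N_i\le\min(\tau_{h_i},i). \tag{8}
$$

Moreover, $t_i=0$ implies $\tau_{h_i}\le N_i\le i$. Hence $X_i$ and $z_i$ under (7) are at most their values under $\Pi^*_{h_i}$. Those values are non-decreasing in the individual's index, so Proposition 3 gives

$$
X_i\le\Psi(h_i)-(A-o(1))\log h_i,\qquad z_i\le(A+o(1))\frac{\log h_i}{h_i}. \tag{9}
$$

**Theorem 5.** *Policy (7) with $h_i=(i+3)\log(i+3)$ satisfies, as $H\to\infty$,*

$$
V_H^*-V_H^\Pi\le A\log H\,(\log\log H-\gamma_E+o(1)).
$$

*Proof.* By (9), $z_i\le(A+o(1))/i$. Since $\sum_{i\ge1}\gamma^i/i=u$, we get $\bar Z\le Au+o(u)$.

Also $X_i=O(\log^2(i+2))$, so the event $T\notin I$ contributes $O(1)$ to $\bar X$. For $i\in I$, we have $\log(h_i/H)=\log(i/H)+\log u+o(1)$. Equations (3), (4) and (9) then give

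$$
\bar X\le\Psi(H)+Au(\log u-\gamma_E)-Au+o(u).
$$

Add the two bounds and apply Proposition 2. ∎

Theorems 4 and 5 together prove (1).

### 3.3 Undiscounted average reward

The undiscounted regret over the first $N\ge2$ individuals is at most $4R_N^\Pi$. Every policy with $R_H^\Pi=o(H)$ therefore maximizes average reward. This includes the policy of Theorem 5 and those below, but their distances from $V_H^*$ differ.

First, the logarithm in the schedule cannot be dropped.

**Proposition 6.** *Policy (7) with $h_i=i+2$ satisfies $R_H^\Pi/R_H^*\to2$.*

Second, consider stationary policies with positive acceptance probability in every state, as in [3, Theorem 4]. Let $Q=\Pr(p>c\mid n,\hat p)$, and for $\lambda>0$ define

$$
\Pi_\lambda(n,\hat p)=\frac{\lambda Q}{\lambda Q+1-Q}.
$$

Thompson sampling is $\Pi_1$, and $\Pi_\lambda$ multiplies its odds of acceptance by $\lambda$.

**Theorem 7.** *For every $\lambda>0$,*

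$$
\limsup_{H\to\infty}\frac{V_H^*-V_H^{\Pi_\lambda}}{A\log H\log\log H}=1+\frac1{2\lambda}.
$$

By this measure Thompson sampling accepts too rarely, and stationary policies come arbitrarily close to the optimal leading constant. The proofs are in Appendices A.5 and A.6.

## 4 Discussion

Discounted optimality and average optimality can be reconciled up to an unbounded but slowly growing loss. The best compromise uses only the threshold policies of [3], with a planning horizon of about $\log i$ times the number $i$ of individuals already seen. A rejection is then provisional, because the same evidence is later judged against a longer horizon.

The results are asymptotic for a fixed prior and cost, and no rate is given for the $o(1)$ in Theorem 5. Theorem 4 concerns a sequence of discount factors, so a policy may do better at selected values. Two questions remain open. One is whether a stationary policy can attain the constant $-\gamma_E$. The other is the corresponding price when individuals have features and labels are informative across feature values.

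## A Proofs

Positive constants $C,\kappa$ may change from line to line. They may depend on the prior, on $c$, and on the parameters $p_0,\lambda$ where these appear. Conditioning on $p$ is denoted by $\Pr_p$ and $\mathbb E_p$.

Let $S_k$ count the successes among the first $k$ labels. The belief after $k$ labels is $\nu_k=n_0+k$, $\mu_k=(s_0+S_k)/\nu_k$. Stopping times refer to the filtration of the labels and the seed. Each $N_i$ is a bounded stopping time. We use Hoeffding's inequality in the form

$$
\Pr\nolimits_p\Big(\max_{j\le k}(S_j-jp)\ge x\Big)\le e^{-2x^2/k},
$$

and likewise for the lower tail.

Let $D(x)=\mathrm{kl}(x,c)$ for $x\le c$ and $D(x)=0$ otherwise. This function is convex. For $p<c$, write

$$
\Delta=c-p,\qquad D=D(p),\qquad w=w(p)=\Delta/D .
$$

Then $2\Delta^2\le D\le\Delta^2/\sigma^2$, and $w=2\sigma^2/\Delta+O(1)$.

### A.1 Beta tails

In belief state $(n,x)$, put $\delta=c-x$ and $Y=nD(x)$. Let $Q$ be the posterior probability of $p>c$, and $G$ the posterior mean of $(p-c)^+$. Their values at $(\nu_k,\mu_k)$ are $Y_k,Q_k,G_k$.

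**Lemma 2.** *The following hold uniformly over reachable states.*

(a) $\min(Q,\sqrt n\,G)\ge\kappa(1+Y)^{-2}e^{-Y}$.

(b) *For large $Y$, $Q\le CY^{-1/2}e^{-Y}$ and $G\le C\delta e^{-Y}$. As $Y\to\infty$, $G/Q\sim\sigma^2/(n\delta)$.*

(c) *As $Y\to\infty$ and $\delta\to0$, $G\sim\delta\,Y^{-3/2}e^{-Y}/(4\sqrt\pi)$.*

(d) $G/Q\le C\big(n^{-1/2}+(x-c)^+\big)$.

*Proof.* By Stirling's formula, the posterior density is

$$
g(y)=\frac{\sqrt{nx(1-x)/(2\pi)}}{y(1-y)}\,e^{-n\,\mathrm{kl}(x,y)-\vartheta},\qquad 0\le\vartheta\le\frac1{12nx}+\frac1{12n(1-x)}\le C .
$$

Also $\partial_y\mathrm{kl}(x,y)=(y-x)/(y(1-y))$.

For (a), first let $x\le c$. Either $x\ge c/2$, or else $n\le CY$ and $nx\ge s_0$. In both cases $g(c)\ge\kappa\sqrt n\,(1+Y)^{-1/2}e^{-Y}$. The derivative formula shows that $g\ge\kappa g(c)$ on an interval of length $\kappa/\sqrt{n(1+Y)}$ to the right of $c$. Integrating over this interval gives (a). The computation also applies at $x=c$ for any $n\ge n_0$. The case $x>c$ follows because the beta law increases stochastically with $x$.

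For (b) and (c), note that $Y\to\infty$ means $\delta>0$ and $n\delta^2\to\infty$. Substitute $y=c+\sigma^2r/(n\delta)$. The derivative formula gives $g(y)/g(c)\to e^{-r}$ for each $r\ge0$. For large $Y$ we also have

$$
\frac{g(y)}{g(c)}\le\Big(\frac yc\Big)^{nx}\Big(\frac{1-y}{1-c}\Big)^{n(1-x)-1}\le e^{-(y-c)(n\delta-c)/\sigma^2}\le e^{-r/2}.
$$

Dominated convergence yields

$$
Q\sim g(c)\frac{\sigma^2}{n\delta},\qquad G\sim g(c)\frac{\sigma^4}{(n\delta)^2}.
$$

The bound $g(c)\le C\sqrt n\,e^{-Y}$ gives (b). If also $\delta\to0$, then $g(c)\sim\sqrt{n/(2\pi)}\,e^{-Y}/\sigma$ and $n\sim2\sigma^2Y/\delta^2$, which gives (c).

Part (d) follows from (b) when $Y$ is large. Otherwise $Q\ge\kappa$ by (a), and $G\le(x-c)^++1/(2\sqrt n)$ because the posterior variance is at most $1/(4n)$. ∎

### A.2 Typical label sequences

For large $h$ and $p<c$, define

$$
L=\log(h\Delta^2)\le v,\qquad \delta_h=h^{-1/2}\exp(v^{1/3}/2),
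$$

so that $\Delta\ge\delta_h$ is equivalent to $L\ge v^{1/3}$. For such $p$, put

$$
b=L-\tfrac32\log L-\log(8\sqrt\pi\,\sigma^2),\qquad k_\pm=\big\lfloor(L\pm L^{3/4})/D\big\rfloor,
$$

$$
\mathcal E=\big\{|\mu_k-p|\le(\log v)/\sqrt{\nu_k}\ \text{ for all }k\le h^2\big\}.
$$

Note that $k_+\le h^2$. The *local limit* means any limit in which $h\to\infty$ and $\Delta\to0$ with $\Delta\ge\delta_h$.

**Lemma 3.** *Fix $p_0\in(0,c)$. Uniformly over $p\in[p_0,c-\delta_h]$, for large $h$, we have $\Pr_p(\mathcal E^c)\le v^{-10}$, and the following hold on $\mathcal E$.*

(a) *For $k\le k_-$, $Y_k\le L-\frac12L^{3/4}$ and $hG_k/w\ge v^2$.*

(b) *For $k_-\le k\le k_+$, $c-\mu_k\sim\Delta$ and $Y_k\sim L$. Also $Y_{k_+}\ge L+\frac12L^{3/4}$ and $hG_{k_+}/w\le v^{-2}$.*

*In the local limit, the following also hold uniformly.*

(c) *On $\mathcal E$, $hG_k/w=e^{b-Y_k+o(1)}$ for $k_-\le k\le k_+$.*

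(d) *For stopping times $M$ with values in $[k_-,k_+]$, $\ \mathbb E_p[Y_M;\mathcal E]=D\,\mathbb E_pM+\frac12+o(1)$.*

*Proof.* We have $\nu_k(\mu_k-p)=S_k-kp+O(1)$. Hoeffding's inequality on each of $O(v)$ dyadic blocks gives $\Pr_p(\mathcal E^c)\le Cv\,e^{-(\log v)^2/4}$.

The function $\sqrt{D(\cdot)}$ is bounded on $[0,1]$ and Lipschitz on $[p_0/2,1]$. So on $\mathcal E$,

$$
\big|\sqrt{Y_k}-\sqrt{\nu_kD}\big|\le C\log v\le3C\log L\qquad(k\le k_+).
$$

This gives all the claims about $Y_k$ in (a) and (b). For $k_-\le k\le k_+$ we have $|\mu_k-p|\le C\Delta(\log L)/\sqrt L=o(\Delta)$.

For $k\le k_-$, Lemma 2(a) and $\nu_k\le CL/\Delta^2$ give

$$
hG_k/w\ge\kappa L^{-5/2}\exp(L^{3/4}/2)\ge v^2.
$$

Lemma 2(b) gives $hG_{k_+}/w\le C\exp(-L^{3/4}/2)\le v^{-2}$. Part (c) follows from Lemma 2(c) and $w\sim2\sigma^2/\Delta$.

For (d), use the identity

$$
\nu_k\,\mathrm{kl}(\mu_k,c)=\Lambda_k+\nu_k\,\mathrm{kl}(\mu_k,p),\qquad \Lambda_k=\nu_k\Big[\mu_k\log\frac pc+(1-\mu_k)\log\frac{1-p}{1-c}\Big]. \tag{10}
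$$

Under $\Pr_p$, the process $\Lambda_k$ is a random walk with drift $D$, whose initial value and increments are $O(\Delta)$. Wald's identities give

$$
\mathbb E_p\Lambda_M=D\,\mathbb E_pM+o(1),\qquad \mathbb E_p(S_M-Mp)^2=p(1-p)\,\mathbb E_pM .
$$

Since $k_+/k_-\to1$, the second identity implies $\mathbb E_p[\nu_M(\mu_M-p)^2]\to\sigma^2$.

On $\mathcal E$, we have $Y_M=\nu_M\mathrm{kl}(\mu_M,c)$ and $\mathrm{kl}(\mu_M,p)=(1+o(1))(\mu_M-p)^2/(2\sigma^2)$. It remains to discard $\mathcal E^c$. By Hoeffding's inequality, $U=\max_{k_-\le k\le k_+}\nu_k(\mu_k-p)^2$ has bounded second moment. Both entropy terms in (10) are at most $C(L+U)$. By Cauchy–Schwarz, these terms and $U$ have expectation $O(v^{-4})$ on $\mathcal E^c$. Taking expectations in (10) at $k=M$ proves (d). ∎

Let $\omega(dp)=w(p)f(p)\,dp$. The integrals in the next lemma are over $(0,c-\delta_h]$.

**Lemma 4.** *We have $\int d\omega=Av+o(v)$ and $\int(b+\frac12)\,d\omega=\Psi(h)+o(v)$. Suppose further that $0\le e_h(p)\le Cv$, that $e_h=o(v)$ uniformly on compact subsets of $(0,c)$, and that $e_h=o(1)$ in the local limit. Then $\int e_h\,d\omega=o(v)$.*

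*Proof.* In the variable $j=\log\Delta^{-2}=v-L$, the measure $\omega$ equals $A\,dj$ on $(0,\infty)$ plus a finite signed measure with total mass $J$ and an exponentially decaying tail. This gives the first integral. The second equals

$$
A\int_{v^{1/3}}^v\Big(L-\tfrac32\log L+\tfrac12-\log(8\sqrt\pi\,\sigma^2)\Big)dL+Jv+o(v)=\Psi(h)+o(v).
$$

Given $\epsilon>0$, choose $p_0$ with $\omega(0,p_0)\le\epsilon$. Choose $\Delta_0$ so that $e_h\le\epsilon$ for $\delta_h\le\Delta\le\Delta_0$ and large $h$. These two ranges contribute $O(\epsilon v)$. The range between them has finite mass and contributes $o(v)$. ∎

### A.3 Proof of Proposition 1

For $p\le c-\delta_h$, let

$$
\ell(p)=\inf_N\ \mathbb E_p\big[DN+\min(hG_N/w,\,v^2)\big],
$$

where $N$ ranges over bounded stopping times. On $\mathcal E$, either $N>k_-$ or, by Lemma 3(a), the minimum equals $v^2$. So $\ell\ge(1-o(1))L$ uniformly on compact subsets of $(0,c)$.

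In the local limit, let $M=\min(\max(N,k_-),k_+)$, which is a stopping time. On $\mathcal E$,

$$
DN+\min(hG_N/w,\,v^2)\ge DM+1+b-Y_M-o(1).
$$

There are three cases.

- If $N<k_-$, the left-hand side is at least $v^2$ and the right-hand side is at most $Cv$.
- If $N>k_+$, then $DN\ge DM$, and $1+b-Y_M\le0$ by Lemma 3(b).
- If $N=M$, use Lemma 3(c), the inequality $e^x\ge1+x$, and $1+b\le v^2$.

Taking expectations and using Lemma 3(d) gives $\ell\ge b+\frac12-o(1)$. Lemma 4 with $e_h=(b+\frac12-\ell)^+$ yields

$$
\int_0^{c-\delta_h}\ell\,d\omega\ge\Psi(h)-o(v). \tag{11}
$$

Now fix a policy and put

$$
\phi(p)=\mathbb E_p\Big[DN_i+\frac h{mw}\sum_{j=i-m}^{i-1}(1-t_j)G_{N_j}\Big].
$$

Conditioning on the observations and the seed gives $z_j=\mathbb E[(1-t_j)G_{N_j}]$. The left-hand side of Proposition 1 is therefore at least $\int_0^{c-\delta_h}\phi\,d\omega$. For each $j<i$,

$$
DN_i+(1-t_j)hG_{N_j}/w\ \ge\ DN_j+\min(hG_{N_j}/w,\,v^2)-v^2t_j .
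$$

Average over $j$ and use $\sum_jt_j\le N_i$ to obtain

$$
\phi\ge\ell-\frac{v^2}{m}\,\mathbb E_pN_i\ge\ell-\frac{v^2}{mD}\,\phi .
$$

For large $h$, $v^2/(mD)\le v^8\exp(-v^{1/3})\le v^{-2}$. Thus $\phi\ge\ell/(1+v^{-2})$, and (11) completes the proof. ∎

### A.4 Proof of Proposition 2: Upper bound

Let $\tilde w(p)=\min(w(p),\sqrt h)$ for $p<c$, and $\tilde w(p)=0$ otherwise. Let $W_k$ be its posterior mean after $k$ labels. Accept until

$$
\tau=\inf\{k:hG_k\le W_k\}
$$

labels have been seen, and reject thereafter. At discount factor $1-1/h$, the rejection loss is at most

$$
h\,\mathbb E[G_\tau;\tau<\infty]\le\mathbb E[W_\tau;\tau<\infty]\le\mathbb E\tilde w=Av+O(1).
$$

The acceptance loss is at most $\mathbb E[(c-p)^+\min(\tau,h)]$. It suffices to bound this by $\Psi(h)-Av+o(v)$. The range $\Delta<h^{-1/2}$ contributes $O(1)$.

*A tail bound.* Let $\Delta\ge h^{-1/2}$, and suppose that $\delta=c-\mu_k\ge\Delta/2$ and $\nu_k\delta^2$ is large. By Chebyshev's inequality, half the posterior mass lies within $\delta/2$ of $\mu_k$. Hence

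$$
W_k\ge\kappa/\delta. \tag{12}
$$

Lemma 2(b) then gives

$$
hG_k/W_k\le Ch\delta^2e^{-2\nu_k\delta^2}\le C(h/\nu_k)\,e^{-k\Delta^2/4}.
$$

This is at most one for $k\ge C_1(1+L)/\Delta^2$, with $C_1$ a large constant. For such $k$,

$$
\Pr\nolimits_p(\tau>k)\le\Pr\nolimits_p(\mu_k>p+\Delta/2)\le e^{-k\Delta^2/8}.
$$

Consequently $\mathbb E_p(D\tau)^2\le C(1+L)^2$. The range $h^{-1/2}\le\Delta<\delta_h$ therefore contributes $O(v^{2/3})$. For $p\in[p_0,c-\delta_h]$, Cauchy–Schwarz gives $\mathbb E_p[D\tau;\mathcal E^c]=o(1)$.

*The main range.* On $\mathcal E$, Lemma 3(b) and (12) give $\tau\le k_+$. Hence $D\,\mathbb E_p\tau\le(1+o(1))L$ uniformly on compact subsets of $(0,c)$.

In the local limit, let $M=\min(\max(\tau,k_-),k_+)$, so that $\tau\le M$ on $\mathcal E$. We claim that $Y_M\le b+o(1)$ on $\mathcal E$. If $M=k_-$, this follows from Lemma 3(a).

Otherwise $k_-\le M-1<\tau$. The posterior at $M-1$ has mean $p+o(\Delta)$ and standard deviation $o(\Delta)$, so

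$$
hG_{M-1}>W_{M-1}\ge(1-o(1))\,w .
$$

Lemma 3(c) gives $Y_{M-1}\le b+o(1)$. The derivatives of $n\,\mathrm{kl}(x,c)$ in the success and failure counts are $\log(x/c)$ and $\log((1-x)/(1-c))$, both $O(\Delta)$ here. Thus $Y_M-Y_{M-1}=o(1)$, proving the claim.

Lemma 3(d) now gives $D\,\mathbb E_p\tau\le b-\frac12+o(1)$. By Lemma 4, the range $\Delta\ge\delta_h$ contributes at most

$$
\int_0^{c-\delta_h} D\,\mathbb E_p\tau\,d\omega\le\Psi(h)-Av+o(v).\qquad∎
$$

### A.5 Proof of Proposition 6

By (9), $\bar X$ and $\bar Z$ are each at most $(1+o(1))Au^2/2$. By (2) and (9), $\bar Z'=O(u)$. Lemma 1 with $\beta=1$ then gives $\bar X\ge\Psi(H)-O(u)$.

To bound $\bar Z$ from below, fix $\epsilon>0$. For large $i$, let $i'=\lceil(1+\epsilon)i\rceil$, $h=h_{i'}$ and $m=\lceil h/v^2\rceil$. On $\{\tau_h\le m\}$, (8) allows at most $m$ acceptances before $i'$. Proposition 3 gives

$$
\sum_{j=i}^{i'-1}z_j\ge(i'-i-m)\,\mathbb E[(p-c)^+;\tau_h\le m]=(1+o(1))\frac{\epsilon}{1+\epsilon}A\log i .
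$$

Sum over consecutive blocks below $H/u$, where $\gamma^j=1-o(1)$. Since $\log(1+\epsilon)\le\epsilon$, this yields $\bar Z\ge(1-o(1))Au^2/(2(1+\epsilon))$. Letting $\epsilon\downarrow0$ gives $R_H^\Pi\sim Au^2\sim2R_H^*$. ∎

### A.6 Proof of Theorem 7

Take $h=H$, so that $v=u$. Let $q_k=\Pi_\lambda(\nu_k,\mu_k)$, and note that $\kappa Q_k\le q_k\le CQ_k$.

*Acceptance loss.* Let $\Delta\ge H^{-1/2}$. Acceptances made with probability at most $1/(HD)$ contribute at most $1/D$ to $\mathbb E_pN_T$. The remaining acceptances occur at distinct label counts $k$. By Lemma 2(b), these counts satisfy

$$
Y_k<y:=L-\tfrac12\log(1+L)+C .
$$

In (10), $\Lambda_k/\nu_k$ is the tangent to $D(\cdot)$ at $p$, evaluated at $\mu_k$. Convexity gives $Y_k\ge\Lambda_k$.

For $p\ge c/2$, Wald's identity bounds the expected time for $\Lambda_k$ to reach $y$ by $(y+C)/D$. By Hoeffding's inequality, the expected number of later visits below $y$ is at most $\sum_je^{-\kappa j\Delta^2}\le C/D$. Hence $D\,\mathbb E_pN_T\le y+C$.

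For $p<c/2$ and $k\ge Cu$, the event $Y_k<y$ forces $\mu_k>3c/4$. Hoeffding's inequality then gives $\mathbb E_pN_T=O(u)$. The range $\Delta<H^{-1/2}$ contributes $O(1)$ to $\bar X$. Integrating as in Lemma 4,

$$
\bar X\le\Psi(H)+Au\log u+O(u). \tag{13}
$$

*Rejection loss.* Put $\rho_k=G_k/Q_k$. Then $(1-q_k)G_k=\lambda^{-1}q_k(1-Q_k)\rho_k$. Since $1-Q_k$ is the posterior probability of $p<c$,

$$
\lambda\bar Z=\int_0^c\mathbb E_p\Big[\sum_{k<N_T}\rho_k\Big]f(p)\,dp. \tag{14}
$$

Lemma 2(d) gives $\mathbb E_p\rho_k^2\le C/\nu_k$ for $p<c$. As $N_T\le T$, the expectation in (14) is $O(\sqrt H)$, so the range $\Delta<H^{-1/2}$ contributes $O(1)$.

For larger $\Delta$, fix $\epsilon\in(0,\frac14)$ and a large constant $K=K(\epsilon)$. Terms with $k<K/\Delta^2$ contribute $O_\epsilon(1/\Delta)$. By Cauchy–Schwarz and Hoeffding's inequality, later terms with $\mu_k>p+\epsilon\Delta$ contribute at most

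$$
\sum_{k\ge1}Ck^{-1/2}e^{-\epsilon^2k\Delta^2/4}=O_\epsilon(1/\Delta).
$$

All other terms satisfy $\rho_k\le(1+2\epsilon)\sigma^2/(k\Delta)$, by Lemma 2(b). Using Jensen's inequality and $\Delta^2\mathbb E_pN_T\le Cu$,

$$
\mathbb E_p\sum_{k<N_T}\rho_k\le\frac{(1+2\epsilon)\sigma^2\,\mathbb E_p\log(1+\Delta^2N_T)+O_\epsilon(1)}{\Delta}\le\frac{(1+2\epsilon)\sigma^2\log u+O_\epsilon(1)}{\Delta}.
$$

The integral of $\sigma^2f/\Delta$ over this range is $Au/2+O(1)$. So $\lambda\bar Z\le(\frac12+o(1))Au\log u$.

For the reverse bound, take $p\in[c/2,c-\delta_H]$ and condition on a label sequence in $\mathcal E$. By Lemmas 2(a) and 3(a), the expected number of individuals needed to collect $k_-$ labels is

$$
\sum_{k<k_-}1/q_k\le CHL^3\exp(-L^{3/4}/2)=o(H).
$$

Hence $N_T\ge k_-$ with probability $1-o(1)$. For $(\log u)^3/\Delta^2\le k<k_-$, we have $c-\mu_k\sim\Delta$, so Lemma 2(b) gives $\rho_k\sim\sigma^2/(k\Delta)$. Therefore

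$$
\mathbb E_p\sum_{k<N_T}\rho_k\ge(1-o(1))\frac{\sigma^2}{\Delta}\big(\log L-3\log\log u-C\big).
$$

Integrating in (14) matches the upper bound, and so

$$
\bar Z\sim\frac{Au\log u}{2\lambda}. \tag{15}
$$

*Conclusion.* Proposition 2, (13) and (15) bound the limit superior by $1+1/(2\lambda)$. Since $\bar Z=o(u^2)$, there are arbitrarily large $u$ with $u\bar Z'\le2\bar Z$. At those $u$, Lemma 1 with $\beta=u/\log u$ gives

$$
\bar X\ge\Psi(H)+(1-o(1))Au\log u .
$$

Adding (15) and applying Proposition 2 gives the matching lower bound. ∎
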